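\documentclass[onecolumn,draftclsnofoot,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Msg}{\mathcal{S}}
\renewcommand{\S}{\mathbf{S}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\colsp}{colsp}
\DeclareMathOperator{\rowsp}{rowsp}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

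\begin{document}

\title{A Superexponential Gap Between Linear and Non-Linear Coset Coding for $q$-Access Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of realizing a $q$-access structure by coset coding in a linear network with $n$ source packets over a fixed field $\F_q$. We show that nested linear rank-metric codes realize every non-degenerate $q$-access structure, and that the information ratio they require in the worst case is $q^{n^{2-o(1)}}$. The lower bound holds for messages of any length, for all additive code pairs, and when a small constant fraction of the message may be leaked or lost. It is proved for an explicit perfect $q$-access structure that has a non-linear coset coding scheme of packet length at most $n^2$ and information ratio $O(n^2)$. Hence linearity of the source code can cost a factor $q^{n^{2-o(1)}}$, although the linear information ratio never exceeds $q^{n^2/4+O(\log n)}$.
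\end{abstract}

\section{Introduction}

In a linearly coded network, the source sends the $n$ rows of a matrix $C\in\F_q^{n\times m}$, and every receiver or wiretapper obtains some linear combinations of them. What an observer learns thus depends only on a subspace of $\F_q^n$. The standard way to protect a message in this setting is coset coding \cite{OW,CY} with a nested pair of linear rank-metric codes \cite{SK,KMU,MPM}. When security is prescribed by the dimension of the observed subspace, maximum rank distance codes attain the optimal rate \cite{SK}, and nothing is lost by using a linear code.

Byrne, Dinesen, Freij-Hollanti and Hollanti \cite{BDFH} introduced a framework for general requirements. A $q$-access structure lists the subspaces that must recover the message and the subspaces that must learn nothing. They showed that the structure induced by a nested linear code pair is a port of a representable $q$-polymatroid. They also defined its information ratio, which compares the size of a packet to that of the message, and bounded it below by the reciprocal of the minimum gap. Their aim is to understand the limits of secure network coding, and they raise the question of which secrecy patterns rank-metric codes can realize. We will see that all non-degenerate patterns can be realized. The substance of the question is therefore quantitative: how large must the information ratio be, and how much of it is caused by linearity?

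In classical secret sharing with $n$ participants, the worst-case information ratio of linear schemes with long secrets is $2^{\Theta(n)}$. The upper bound goes back to Ito, Saito and Nishizeki \cite{ISN}. The lower bound was recently obtained by Khazaei \cite{Khazaei}, using the work of Pitassi and Robere \cite{PR} and improving the superpolynomial bound of \cite{BBPT}. A classical access structure can be viewed as a requirement on the coordinate subspaces of $\F_q^n$. This gives a lower bound $2^{\Omega(n)}$ for rank-metric codes, and such structures cannot give more than $2^{O(n)}$. The subspace lattice, however, has about $q^{n^2/4}$ elements. Counting codes does not decide whether this larger scale is relevant, since the message length is unbounded and long messages can reduce the ratio drastically \cite{AA}.

\subsection{Contributions and Related Work}

Throughout, $q$ is fixed, and we write
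\[
\Lambda(n)=n^2\exp\bigl(-5\sqrt{\ln n}\bigr)=n^{2-o(1)}.
\]
For all sufficiently large $n$, we prove the following.
\begin{itemize}
\item There is an explicit perfect $q$-access structure on $\F_q^n$ that has a non-linear scheme of information ratio at most $n^2\log_2q$, while every nested pair of linear, or even additive, rank-metric codes realizing it has information ratio at least $q^{\Lambda(n)}$ (Theorem~\ref{thm:main}).
\item Every non-degenerate $q$-access structure on $\F_q^n$ is a port of a representable $q$-polymatroid with information ratio at most $4n(n+1)q^{n^2/4}$ (Theorem~\ref{thm:upper}). The worst-case ratio of linear rank-metric codes is therefore $q^{n^{2-o(1)}}$ (Corollary~\ref{cor:worst}).
\item The lower bound follows from an inequality for the average leakage on two families of subspaces (Theorem~\ref{thm:leakage}). It therefore persists under partial leakage and partial recovery, and it yields a rank inequality for representable $q$-polymatroids (Corollary~\ref{cor:rank}).
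\end{itemize}
We do not determine whether the worst case is $q^{\Theta(n^2)}$.

Codes that are not linear over the extension field were connected with ports by Bonini and Dinesen \cite{BD}, and multilinear representations of $q$-matroids were studied by Alfarano and Degen \cite{AD}. Dinesen \cite{Dinesen} used the Ingleton inequality to show that some entropic $q$-polymatroids are not representable. These results do not quantify the cost of linearity for a $q$-access structure. Gaining from a mismatch of characteristics is an established idea, both in secret sharing \cite{BI,BW,PR} and in network coding \cite{DFZ}. Our non-linear scheme is of this kind: it composes linear schemes over two different fields. In secret sharing the dealer may simply change the field. In our setting the field is imposed by the network.

The lower bound builds on several known techniques. Proposition~\ref{prop:rank} is a subspace version of the rank method of Razborov and G\'al \cite{Razborov,Gal}, which was applied to long secrets in \cite{BBPT,Khazaei}. Encoding an unsatisfiable constraint system as an access structure, and converting Nullstellensatz degree into rank, follows \cite{PR,GKRS,dRetal}. The system we use and its degree bound are those of \cite{Grigoriev,BGIP}. Progression-free sets are a classical means of finding independent products inside a matrix product \cite{RS,CW,AB}. Our rank estimate is a weighted form of the Croot--Lev--Pach lemma \cite{CLP}; see also \cite{DE}.

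The new step is to fit a hard secret sharing problem with $n^{2-o(1)}$ participants into dimension $n$. Containment of two subspaces is expressed by the vanishing of a matrix product. We place one participant in each of $n^{2-o(1)}$ entries of this product and add slack variables to all the other entries. A suitable weighting of the variables then shows that the slack entries do not destroy the rank bound.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the external results we need. Section~\ref{sec:realize} gives the general upper bound and a rank criterion for lower bounds. Section~\ref{sec:construction} constructs the $q$-access structure and its non-linear scheme, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclusions} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Let $p$ be the characteristic of $\F_q$. We write $\L(\F_q^n)$ for the lattice of subspaces of $\F_q^n$, and $V^\perp$ for the orthogonal complement under the standard dot product. The standard basis vectors are $\mathbf e_i$. Entropies are in base $q$.

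\subsection{Coset Coding and $q$-Access Structures}

\begin{definition}[\cite{KMU}]
A \emph{coset coding scheme} with message set $\Msg$, where $|\Msg|\ge2$, consists of pairwise disjoint non-empty sets $\C_x\subseteq\F_q^{n\times m}$ for $x\in\Msg$. The message $x$ is uniform on $\Msg$, and the transmitted matrix $C$ is uniform on $\C_x$. We call $m$ the \emph{packet length}.
\end{definition}

For $V=\rowsp(B)\le\F_q^n$, we write $H(x\,|\,V)=H(x\,|\,BC)$ and $I(x;V)=I(x;BC)$. These quantities do not depend on the choice of $B$. The \emph{information ratio} of the scheme is
\[
\sigma=\max_{u\in\F_q^n}H(uC)\big/H(x)\le m/H(x).
\]

A \emph{nested linear code pair} is a pair $\C_2\lneq\C_1$ of $\F_q$-subspaces of $\F_q^{n\times m}$. If they are only required to be $\F_p$-subspaces, we call the pair \emph{additive}. In either case the cosets of $\C_2$ in $\C_1$ form a coset coding scheme with $\Msg=\C_1/\C_2$.

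For a code $\C$, let $\C(V)=\{X\in\C\mid\colsp(X)\le V\}$. Given an additive pair, let $\Msg_V$ denote the image of $\C_1(V^\perp)$ in $\Msg$. Conditioned on $BC$, the matrix $C$ is uniform on a coset of $\C_1(V^\perp)$. Hence
\begin{equation}\label{eq:equiv}
H(x\,|\,V)=\log_q|\Msg_V|.
\end{equation}

\begin{definition}[\cite{BDFH}]
A \emph{$q$-access structure} on $\F_q^n$ is a pair $\S=(\Gamma,\A)$ of disjoint subsets of $\L(\F_q^n)$, with $\Gamma$ closed under taking superspaces and $\A$ closed under taking subspaces. It is \emph{non-degenerate} if both are non-empty, and \emph{perfect} if $\Gamma\cup\A=\L(\F_q^n)$.
\end{definition}

A scheme \emph{realizes} $\S$ if $H(x\,|\,V)=0$ for all $V\in\Gamma$ and $I(x;W)=0$ for all $W\in\A$. We let $\sigma_{\rm lin}(\S)$ be the infimum of the information ratios of the nested linear code pairs realizing $\S$, over all packet lengths and message sizes.

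\subsection{Rank-Metric Codes and $q$-Polymatroid Ports}

A linear rank-metric code $\C\le\F_q^{n'\times m}$ defines the \emph{representable $q$-polymatroid} $\M_\C$, whose rank function is
\[
\rho(V)=\bigl(\dim\C-\dim\C(V^\perp)\bigr)/m.
\]
For $X$ uniform on $\C$ we have $H(BX)=m\rho(\rowsp(B))$. Put $\rho(V\,|\,W)=\rho(V+W)-\rho(W)$.

Suppose that $\F_q^{n'}=P_0\oplus P$ and $\rho(P_0)>0$. The \emph{generalized port} $\S_{P_0,P}(\M_\C)$ of \cite{BDFH} is the $q$-access structure on $P$ given by
\[
\Gamma=\{V\le P\mid\rho(P_0\,|\,V)=0\},\qquad \A=\{W\le P\mid\rho(P_0\,|\,W)=\rho(P_0)\}.
\]
It is a \emph{port} if $\dim P_0=1$. Its information ratio is $\max_{u\in P}\rho(\langle u\rangle)/\rho(P_0)$.

A non-degenerate generalized port of $\M_\C$ gives a nested linear code pair as follows. Let the rows of $B_0$ and $B_1$ be bases of $P_0$ and $P$, and use $B_1$ to identify $P$ with $\F_q^n$. Since $P\in\Gamma$, the matrix $C=B_1X$ determines $x=B_0X$. The pair $B_1\C(P_0^\perp)\lneq B_1\C$ then satisfies
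\begin{equation}\label{eq:port}
H(x\,|\,V)=m\rho(P_0\,|\,V),\qquad H(uC)=m\rho(\langle u\rangle)
\end{equation}
for all $V\le P$ and $u\in P$. Thus lower bounds for code pairs also apply to these ports.

\subsection{Expanders, Progression-Free Sets and Polynomials}

We use the following two published results.

\begin{theorem}[\cite{MSS,Cohen}]\label{thm:expander}
For every sufficiently large $t$, one can construct in time polynomial in $t$ a $3$-regular bipartite multigraph on $2t$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$.
\end{theorem}

By the standard spectral bound on edge expansion, in such a graph at least $\frac12(3-2\sqrt2)|S|\ge|S|/12$ edges leave any set $S$ of at most $t$ vertices. In particular, the graph is connected.

\begin{theorem}[\cite{Behrend}]\label{thm:behrend}
For every sufficiently large $k$, there is a set $T\subseteq\Z_k$ with $|T|\ge k\exp(-2.4\sqrt{\ln k})$ such that $s_1+s_2=2s$ with $s,s_1,s_2\in T$ implies $s_1=s_2=s$.
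\end{theorem}

This is Behrend's set in $\{1,\dots,\lfloor k/2\rfloor\}$, read modulo $k$. It can be constructed in time polynomial in $k$.

Let $K$ be a field with $\kappa$ elements. Every function $K^N\to K$ is given by a unique \emph{reduced} polynomial, meaning one with all exponents at most $\kappa-1$. The degree of the function is the degree of this polynomial. The next lemma is the usual duality of Reed--Muller codes.

\begin{lemma}\label{lem:RM}
Let $f\colon K^N\to K$.
\begin{enumerate}
\item If $\sum_zf(z)\neq0$, then $\prod_iz_i^{\kappa-1}$ has a non-zero coefficient in $f$.
\item If $\sum_zf(z)\mu(z)=0$ for all monomials $\mu$ of degree at most $D$, then $\deg f<N(\kappa-1)-D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum of $z^b$ over $K^N$ is non-zero exactly when every $b_i$ is a positive multiple of $\kappa-1$. This gives 1). For 2), let $z^a$ be a monomial of $f$ of largest degree and put $\mu=\prod_iz_i^{\kappa-1-a_i}$. A monomial $z^{a'}$ of $f$ contributes to $\sum_zf(z)\mu(z)$ only if $a'_i\ge a_i$ for all $i$, that is, only if $a'=a$. The sum is therefore non-zero, so $\deg\mu>D$.
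\end{proof}

\section{Realizing $q$-Access Structures by Rank-Metric Codes}\label{sec:realize}

We first show that linearity places no restriction on the secrecy pattern. The proof adapts the construction of \cite{ISN} to subspaces.

\begin{theorem}\label{thm:upper}
Every non-degenerate $q$-access structure $\S=(\Gamma,\A)$ on $\F_q^n$ is a port of a representable $q$-polymatroid with information ratio at most $4n(n+1)q^{n^2/4}$. In particular, $\sigma_{\rm lin}(\S)\le4n(n+1)q^{n^2/4}$.
\end{theorem}
\begin{proof}
Let $\mathcal F$ be a non-empty family of proper subspaces that is closed under taking subspaces. For $W\in\mathcal F$, let the columns of $F_W$ be a basis of $W^\perp$. Choose $s_W\in\F_q$ independently and uniformly, and place the matrices $s_WF_W$ side by side. An observation space $V$ sees zero in the block of $W$ if $V\le W$, and otherwise recovers $s_W$. Hence $V$ learns nothing about $\sum_Ws_W$ if $V\in\mathcal F$, and recovers this sum if $V\notin\mathcal F$.

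Carry this out independently for $\mathcal F=\A$ and for $\mathcal F=\L(\F_q^n)\setminus\Gamma$, with sums $x_1$ and $x_2$, and concatenate the two matrices. Then $V$ recovers $x=(x_1,x_2)$ if and only if $V\in\Gamma$, and it learns nothing about $x$ if and only if $V\in\A$. There are at most $4q^{d(n-d)}$ subspaces of dimension $d$, so the packet length satisfies $m\le8n(n+1)q^{n^2/4}$.

Finally, adjoin the row $(x_1,x_2,0,\dots,0)$ with index $0$. The resulting matrices form a linear code $\C\le\F_q^{(n+1)\times m}$. With $P_0=\langle\mathbf e_0\rangle$ and $P=\langle\mathbf e_1,\dots,\mathbf e_n\rangle$, we have $\S=\S_{P_0,P}(\M_\C)$ and $\rho(P_0)=2/m$. The information ratio is thus at most $m/2$.
\end{proof}

Our lower bound rests on the following criterion, whose hypotheses involve neither the code nor the length of the message.

\begin{proposition}\label{prop:rank}
Let $\Omega$ be a finite set. For $\omega\in\Omega$, let $G_\omega\in\F_p^{k\times n}$ and $F_\omega\in\F_p^{n\times k}$ have rank $k$, and define the subspaces
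\[
V_\omega=\rowsp(G_\omega),\qquad W_\omega=\colsp(F_\omega)^\perp
\]
of $\F_q^n$. Let $K$ be a field of characteristic $p$, let $A\in K^{\Omega\times\Omega}$ be invertible, and let $\widetilde A$ be the block matrix with blocks $A_{\omega,\omega'}G_\omega F_{\omega'}$. Then every nested additive code pair in $\F_q^{n\times m}$ satisfies
\[
\sum_{\omega\in\Omega}\bigl(I(x;V_\omega)-I(x;W_\omega)\bigr)\le n\,\rk(\widetilde A)\max_{u\in\F_q^n}H(uC).
\]
\end{proposition}
\begin{proof}
Dimensions and linear maps are over $\F_p$ until we extend scalars. Let $\R=\sum_{i=1}^n\mathbf e_i\C_1\subseteq\F_q^m$ be the $\F_p$-span of all rows of all codewords. Then $\C_1\subseteq\R^n$. Since $\mathbf e_iC$ is uniform on $\mathbf e_i\C_1$, we have
\begin{equation}\label{eq:R}
\log_q|\R|\le\sum_{i=1}^nH(\mathbf e_iC)\le n\max_uH(uC).
\end{equation}

Let $\pi\colon\C_1\to\Msg$ and $\pi_\omega\colon\Msg\to\Msg/\Msg_{V_\omega}$ be the quotient maps. The map $C\mapsto G_\omega C$ from $\C_1$ to $\R^k$ has kernel $\C_1(V_\omega^\perp)$, on which $\pi_\omega\pi$ vanishes. Hence there is a linear map $\delta_\omega\colon\R^k\to\Msg/\Msg_{V_\omega}$ with $\delta_\omega(G_\omega C)=\pi_\omega\pi(C)$ for all $C\in\C_1$.

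Next fix $\omega'$, and choose a linear map $s\mapsto C_s$ from $\Msg_{W_{\omega'}}$ to $\C_1(W_{\omega'}^\perp)$ with $\pi(C_s)=s$. The columns of $C_s$ lie in $\colsp(F_{\omega'})$. Multiplying $C_s$ by a left inverse of $F_{\omega'}$ with entries in $\F_p$ therefore gives a linear map $\gamma_{\omega'}\colon\Msg_{W_{\omega'}}\to\R^k$ with $C_s=F_{\omega'}\gamma_{\omega'}(s)$. Consequently,
\begin{equation}\label{eq:factor}
\delta_\omega\bigl(G_\omega F_{\omega'}\gamma_{\omega'}(s)\bigr)=\pi_\omega(s)\qquad\text{for all }\omega,\omega'\in\Omega\text{ and }s\in\Msg_{W_{\omega'}}.
\end{equation}

Now extend scalars from $\F_p$ to $K$, and consider the map
\[
\Theta\colon\bigoplus_{\omega'}\Msg_{W_{\omega'}}\longrightarrow\bigoplus_\omega\Msg/\Msg_{V_\omega},\qquad
(s_{\omega'})_{\omega'}\longmapsto\Bigl(\sum_{\omega'}A_{\omega,\omega'}\pi_\omega(s_{\omega'})\Bigr)_\omega.
\]
It is a restriction of the injective map $A\otimes\mathrm{id}_\Msg$, followed by a projection with kernel $\bigoplus_\omega\Msg_{V_\omega}$. By \eqref{eq:factor}, it also factors through $\widetilde A\otimes\mathrm{id}_\R$. Therefore
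\[
\sum_\omega\bigl(\dim\Msg_{W_\omega}-\dim\Msg_{V_\omega}\bigr)\le\rk\Theta\le\rk(\widetilde A)\dim\R.
\]
Multiplying by $\log_qp$ and using \eqref{eq:equiv} and \eqref{eq:R} gives the result.
\end{proof}

\begin{example}
Let $q=p$ and $n=2$, and let $\alpha_1,\dots,\alpha_h,\beta_1,\dots,\beta_h\in\F_p$ be distinct. Take $G_i=(\alpha_i,1)$ and $F_j=(1,-\beta_j)^\top$, so that $G_iF_j=\alpha_i-\beta_j$. For the Cauchy matrix $A_{i,j}=(\alpha_i-\beta_j)^{-1}$, the matrix $\widetilde A$ has rank one. Hence a code pair for which every $\langle(\alpha_i,1)\rangle$ recovers the message and every $\langle(\beta_j,1)\rangle$ learns nothing has information ratio at least $h/2$.
\end{example}

\section{A $q$-Access Structure with a Short Non-Linear Scheme}\label{sec:construction}

From now on, $n$ is sufficiently large in terms of $q$. Put
\[
(K,r)=\begin{cases}(\F_4,3)&\text{if }p=2,\\(\F_p,2)&\text{if }p\text{ is odd,}\end{cases}
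\]
let $\kappa=|K|$, and let $\theta$ generate $K^*$. Thus $r$ is a prime dividing $\kappa-1$. The field $K$ need not be contained in $\F_q$. Let $k=\lfloor n/3\rfloor$, let $T\subseteq\Z_k$ be given by Theorem~\ref{thm:behrend}, and set
\[
t=\left\lfloor\frac{k|T|}{2\kappa^3}\right\rfloor,\qquad N=3t,\qquad D=\left\lfloor\frac t{13}\right\rfloor.
\]

\subsection{The Constraint System}

Take the graph of Theorem~\ref{thm:expander} on $2t$ vertices. Let $\E$ be its set of $N$ edges, and let $\E(v)$ be the set of three edges at a vertex $v$. Put $\varepsilon_v=1$ on one side of the bipartition and $\varepsilon_v=-1$ on the other. Fix a vertex $v_0$ with $\varepsilon_{v_0}=1$, and let $\chi_v=1$ for $v=v_0$ and $\chi_v=0$ otherwise. For $z\in K^\E$ define
\[
f_v(z)=\prod_{e\in\E(v)}z_e-\theta^{\chi_v}.
\]
These polynomials have no common zero. Indeed, multiplying the equations $f_v=0$ over each side of the graph would give both $\prod_ez_e=\theta$ and $\prod_ez_e=1$.

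A \emph{label} is a pair $g=(v,\alpha)$, where $v$ is a vertex and $\alpha\in K^{\E(v)}$. The labels play the role of participants, and the set $\G$ of labels has size $2t\kappa^3\le k|T|$. For $\xi\in K^\E$, write $\xi_v$ for its restriction to $\E(v)$. To each label $g=(v,\alpha)$ we attach the polynomials
\[
a_g(\xi)=\prod_{e\in\E(v)}\bigl(1-(\xi_e-\alpha_e)^{\kappa-1}\bigr),\qquad b_g(\eta)=f_v(\alpha+\eta_v)^{\kappa-1}.
\]
Both have degree at most $3(\kappa-1)$ and take values in $\{0,1\}\subseteq\F_p$. They are the indicator functions of $\xi_v=\alpha$ and of $f_v(\alpha+\eta_v)\ne0$, respectively. In particular,
\begin{equation}\label{eq:ab}
a_g(\xi)b_g(\eta)=a_g(\xi)f_v(\xi+\eta)^{\kappa-1}\qquad\text{for all }\xi,\eta\in K^\E.
\end{equation}

\subsection{The Subspaces}

Fix an injection $g\mapsto(i_g,s_g)$ from $\G$ to $\Z_k\times T$, and put $j_g=i_g+s_g$ and $l_g=i_g+2s_g$. Doubling is injective on $T$, so each of the pairs $(i_g,j_g)$, $(j_g,l_g)$ and $(i_g,l_g)$ determines $g$. We index the rows and columns of $k\times k$ matrices by $\Z_k$, and call the positions $(i_g,l_g)$ \emph{marked}.

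Define $X(\xi),Y(\eta)\in\F_p^{k\times k}$ by
\[
X(\xi)_{i_g,j_g}=a_g(\xi),\qquad Y(\eta)_{j_g,l_g}=b_g(\eta)\qquad(g\in\G),
\]
with all other entries zero. Let $\U\le\F_p^{k\times k}$ be the space of matrices that vanish at all marked positions.

\begin{definition}\label{def:spaces}
Let $\Omega=K^\E\times\U$. For $\omega=(\xi,U)$ and $\omega'=(\eta,U')$ in $\Omega$, put
\[
G_\omega=\begin{bmatrix}X(\xi)&U&I_k\end{bmatrix},\qquad
F_{\omega'}=\begin{bmatrix}Y(\eta)\\ I_k\\ U'\end{bmatrix},
\]
padded with $n-3k$ zero columns and zero rows, respectively. Let $V_\omega=\rowsp(G_\omega)$ and $W_{\omega'}=\colsp(F_{\omega'})^\perp$, as subspaces of $\F_q^n$.
\end{definition}

Both matrices have rank $k$, and their product is
\begin{equation}\label{eq:Z}
Z(\omega,\omega')\coloneqq G_\omega F_{\omega'}=X(\xi)Y(\eta)+U+U'.
\end{equation}

Write the first $3k$ coordinates of a column vector $c\in\F_q^n$ as $(c^1,c^2,c^3)$, with each block indexed by $\Z_k$. For $g\in\G$, define the coordinate subspace
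\[
J_g=\{c\in\F_q^n\mid\supp c^1\subseteq l_g-T,\ \supp c^2\subseteq\{l_g\},\ c^3_{i_g}=0\},
\]
and let $\phi_g(c)=c^1_{j_g}$. Since $j_g\in l_g-T$, the functional $\phi_g$ is non-zero on $J_g$.

\begin{lemma}\label{lem:packing}
Let $g\in\G$, $\omega=(\xi,U)$ and $\omega'=(\eta,U')$.
\begin{enumerate}
\item For all $c\in J_g$ we have $(G_\omega c)_{i_g}=a_g(\xi)\phi_g(c)$.
\item Column $l_g$ of $F_{\omega'}$ lies in $J_g$, and $\phi_g$ takes the value $b_g(\eta)$ on it.
\item $Z(\omega,\omega')_{i_g,l_g}=a_g(\xi)b_g(\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Row $i_g$ of $X(\xi)$ is supported on $i_g+T$. If $i_g+s_1=l_g-s_2$ with $s_1,s_2\in T$, then $s_1+s_2=2s_g$, and so $s_1=s_g$. Hence $(i_g+T)\cap(l_g-T)=\{j_g\}$, and the first block contributes $a_g(\xi)c^1_{j_g}$. The other two blocks contribute $U_{i_g,l_g}c^2_{l_g}+c^3_{i_g}=0$. This proves 1).

Column $l_g$ of $Y(\eta)$ is supported on $l_g-T$ and has the entry $b_g(\eta)$ in position $j_g$. Also $U'_{i_g,l_g}=0$. This proves 2), and 3) follows from 1) and 2).
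\end{proof}

\subsection{The Non-Linear Scheme}

The message is $x\in\Z_r$. Fix an injection $\iota\colon\Z_r\to\F_q^2$. The source proceeds in two steps.
\begin{enumerate}
\item It chooses independent uniformly random functions $h_e\colon K\to\Z_r$ for $e\in\E$, and computes for each label $g=(v,\alpha)$ the share
\[
y_g=\chi_vx+\varepsilon_v\sum_{e\in\E(v)}h_e(\alpha_e)\in\Z_r.
\]
\item Independently for each $g$, it chooses $C_g\in\F_q^{n\times2}$ uniformly among the matrices whose columns $c,c'$ lie in $J_g$ and satisfy $(\phi_g(c),\phi_g(c'))=\iota(y_g)$. It sends the concatenation $C$ of the matrices $C_g$.
\end{enumerate}

\begin{theorem}\label{thm:nonlinear}
This is a coset coding scheme with packet length at most $n^2$ and information ratio at most $n^2\log_2q$. The sets
\[
\Gamma_n=\{V\mid H(x\,|\,V)=0\},\qquad\A_n=\{W\mid I(x;W)=0\}
\]
form a perfect $q$-access structure $\S_n=(\Gamma_n,\A_n)$ on $\F_q^n$. Moreover, $V_\omega\in\Gamma_n$ and $W_\omega\in\A_n$ for all $\omega\in\Omega$.
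\end{theorem}
\begin{proof}
Each edge has one end on each side of the graph. Hence
\begin{equation}\label{eq:decode}
\sum_vy_{(v,\xi_v)}=x\qquad\text{for every }\xi\in K^\E.
\end{equation}
So $C$ determines $y=(y_g)_g$, which determines $x$. Given $x$, the vector $y$ is uniform on an affine space over $\Z_r$, and every $y$ has the same number of encodings $C$. Thus we have a coset coding scheme. Its packet length is $2|\G|\le2k^2\le n^2$, and $H(x)\ge\log_q2$. This gives the bound on the information ratio.

Let $V=\rowsp(B)$, and say that $V$ \emph{opens} $g$ if $\phi_g$ vanishes on $J_g\cap V^\perp$. In that case $BC_g$ determines $y_g$. Otherwise there is $c\in J_g$ with $Bc=0$ and $\phi_g(c)=1$. Adding multiples of $c$ to the columns of $C_g$ then shows that the distribution of $BC_g$ does not depend on $y_g$. The blocks $C_g$ are independent given $y$, so
\[
I(x;V)=I\bigl(x;(y_g)_{V\text{ opens }g}\bigr).
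\]
Both $x$ and the shares are linear functions of the uniform vector $(x,(h_e)_e)$ over the field $\Z_r$, and $x$ is a single field element. The right-hand side is therefore $0$ or $H(x)$. Since $I(x;V)$ is monotone in $V$, the pair $\S_n$ is a perfect $q$-access structure.

Let $\omega=(\xi,U)$. By Lemma~\ref{lem:packing}, part 1), the space $V_\omega$ opens every label $(v,\xi_v)$. Hence $V_\omega\in\Gamma_n$ by \eqref{eq:decode}.

Let $\omega'=(\eta,U')$. The columns of $F_{\omega'}$ lie in $W_{\omega'}^\perp$. By Lemma~\ref{lem:packing}, part 2), the space $W_{\omega'}$ opens $g$ only if $b_g(\eta)=0$. Define $\lambda\colon K\to\Z_r$ by $\lambda(\theta^j)=j$ and $\lambda(0)=0$; this is well defined because $r$ divides $\kappa-1$. Consider the bijection
\[
x\mapsto x+1,\qquad h_e(\,\cdot\,)\mapsto h_e(\,\cdot\,)-\lambda(\,\cdot\,+\eta_e)\quad(e\in\E).
\]
It changes the share of $g=(v,\alpha)$ by $\chi_v-\varepsilon_v\sum_{e\in\E(v)}\lambda(\alpha_e+\eta_e)$. If $b_g(\eta)=0$, then $\prod_{e\in\E(v)}(\alpha_e+\eta_e)=\theta^{\chi_v}$, and the change equals $\chi_v-\varepsilon_v\chi_v=0$. The opened shares thus have the same joint distribution for all values of $x$, so $W_{\omega'}\in\A_n$.
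\end{proof}

The structure $\S_n$ is explicit in the following sense. Given a basis of $V$, linear algebra over $\F_q$ finds the opened labels, and linear algebra over $\Z_r$ then decides whether $V\in\Gamma_n$. Both steps take time polynomial in $n$.

\section{Information Leakage of Nested Code Pairs}\label{sec:lower}

We now construct a matrix $A$ for Proposition~\ref{prop:rank}. Although the polynomials $f_v$ have no common zero, there is a $K$-valued weighting of $K^\E$ that behaves like a common zero when tested against polynomials of low degree. This is the Nullstellensatz degree bound for Tseitin systems \cite{Grigoriev,BGIP}. We include a proof of the form we need.

\begin{lemma}\label{lem:design}
There is a function $\Phi\colon K^\E\to K$ such that
\begin{enumerate}
\item the monomial $\prod_ez_e^{\kappa-1}$ has a non-zero coefficient in $\Phi$, and
\item for every vertex $v$, the function $f_v\Phi$ has degree less than $N(\kappa-1)-D$.
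\end{enumerate}
\end{lemma}
\begin{proof}
For a function $w$ from the vertices to $\Z_{\kappa-1}$, define $\partial w\in\Z_{\kappa-1}^\E$ by $(\partial w)_e=\sum_{v\in e}\varepsilon_vw(v)$. Call $w$ \emph{small} if $|\supp w|<t$. Two functions with the same image under $\partial$ differ by a constant, since the graph is connected. Two small functions have a common zero. Hence $\partial$ is injective on small functions, and for $a\in\Z_{\kappa-1}^\E$ we may define
\[
L(a)=\begin{cases}\theta^{w(v_0)}&\text{if }a=\partial w\text{ with }w\text{ small,}\\0&\text{if there is no such }w.\end{cases}
\]
The characters $z\mapsto z^a$ form a basis of the space of $K$-valued functions on $(K^*)^\E$. So there is a function $\Phi$, supported on $(K^*)^\E$, such that $\sum_z\Phi(z)z^a=L(a)$ for every $a$. As $L(0)=1$, Lemma~\ref{lem:RM} gives 1).

For 2), let $\mu$ be a monomial of degree at most $D$, and let $a$ be its exponent vector modulo $\kappa-1$. The vector $\partial(\varepsilon_v\mathbf 1_v)$ is the indicator vector of $\E(v)$. With $a'=a+\partial(\varepsilon_v\mathbf 1_v)$, we therefore have
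\[
\sum_z\Phi(z)f_v(z)\mu(z)=L(a')-\theta^{\chi_v}L(a).
\]
We claim that this is zero. The claim is clear if $L(a)=L(a')=0$. Otherwise one of $a,a'$ equals $\partial w$ with $w$ small. Every edge leaving $\supp w$ belongs to $\supp\partial w$, which has at most $D+3$ elements. By edge expansion,
\[
|\supp w|\le12(D+3)<t-1
\]
for large $t$. Thus $w\pm\mathbf 1_v$ are small as well. It follows that $a=\partial w_0$ and $a'=\partial(w_0+\varepsilon_v\mathbf 1_v)$ for some $w_0$, with both functions small. Since $\varepsilon_{v_0}=1$, we get $L(a')=\theta^{\chi_v}L(a)$. This proves the claim, and Lemma~\ref{lem:RM} gives 2).
\end{proof}

For $\omega=(\xi,U)$ and $\omega'=(\eta,U')$, and with $Z$ as in \eqref{eq:Z}, define
\begin{equation}\label{eq:A}
A_{\omega,\omega'}=\Phi(\xi+\eta)\prod_{(i,l)\text{ unmarked}}\bigl(1-Z(\omega,\omega')_{i,l}^{\,p-1}\bigr).
\end{equation}
The product is the indicator of the event that $Z(\omega,\omega')$ vanishes at all unmarked positions.

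We regard \eqref{eq:A} as a polynomial in the coordinates of $\omega$ and $\omega'$. Give weight $1$ to each $\xi_e$ and $\eta_e$, and weight $6\kappa$ to each unmarked entry of $U$ and $U'$. In the next two lemmas, all degrees are weighted degrees.

A monomial on $\Omega$ is \emph{reduced} if its exponents are at most $\kappa-1$ in the variables $\xi_e$ and at most $p-1$ in the variables $U_{i,l}$. The $|\Omega|$ reduced monomials form a basis of the space of functions $\Omega\to K$. Reducing a polynomial by the relations $\xi_e^\kappa=\xi_e$ and $U_{i,l}^p=U_{i,l}$ never increases its degree. The reduced monomial of largest degree is
\[
\mu_*=\prod_e\xi_e^{\kappa-1}\prod_{(i,l)\text{ unmarked}}U_{i,l}^{p-1},\qquad
\Delta\coloneqq\deg\mu_*=N(\kappa-1)+6\kappa(p-1)(k^2-|\G|).
\]
For a reduced monomial $\mu$, put $\bar\mu=\mu_*/\mu$, so that $\deg\bar\mu=\Delta-\deg\mu$.

\begin{lemma}\label{lem:invertible}
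The matrix $A$ is invertible.
\end{lemma}
\begin{proof}
The entries of $X(\xi)Y(\eta)$ have degree at most $6(\kappa-1)<6\kappa$. At an unmarked position, the leading form of $Z_{i,l}$ is therefore $U_{i,l}+U'_{i,l}$. By Lemma~\ref{lem:design}, part 1), the polynomial \eqref{eq:A} has degree $\Delta$, and its leading form is a non-zero multiple of
\[
\prod_e(\xi_e+\eta_e)^{\kappa-1}\prod_{(i,l)\text{ unmarked}}(U_{i,l}+U'_{i,l})^{p-1}
=\sum_{\mu\text{ reduced}}\pm\,\mu(\omega)\,\bar\mu(\omega').
\]
Here we used that $\binom{d-1}{j}\equiv(-1)^j\pmod p$ whenever $d$ is a power of $p$ and $0\le j<d$.

This leading form is already reduced. After reducing the terms of lower degree, we obtain
\[
A_{\omega,\omega'}=\sum_{\mu,\nu\text{ reduced}}c_{\mu,\nu}\,\mu(\omega)\,\bar\nu(\omega'),
\]
where the term indexed by $(\mu,\nu)$ has degree $\Delta+\deg\mu-\deg\nu$. Hence $c_{\mu,\nu}=0$ if $\deg\mu>\deg\nu$. If the two degrees are equal, then $c_{\mu,\nu}\neq0$ exactly when $\mu=\nu$. With the monomials ordered by degree, the matrix $(c_{\mu,\nu})$ is triangular with non-zero diagonal. The evaluation matrices $(\mu(\omega))$ and $(\bar\nu(\omega'))$ are invertible, and so $A$ is invertible.
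\end{proof}

\begin{lemma}\label{lem:lowrank}
The block matrix $\widetilde A=\bigl(A_{\omega,\omega'}Z(\omega,\omega')\bigr)_{\omega,\omega'}$ satisfies
\[
\rk\widetilde A\le2k^2\,|\Omega|\exp\Bigl(-\frac{D^2}{288\,p^2\kappa^2k^2}\Bigr).
\]
\end{lemma}
\begin{proof}
After permuting rows and columns, $\widetilde A$ consists of the $k^2$ blocks
\[
A^{(i,l)}=\bigl(A_{\omega,\omega'}Z(\omega,\omega')_{i,l}\bigr)_{\omega,\omega'},\qquad i,l\in\Z_k.
\]
Its rank is at most the sum of their ranks. If $(i,l)$ is unmarked, then $A^{(i,l)}=0$ by \eqref{eq:A}.

Suppose that $(i,l)=(i_g,l_g)$ with $g=(v,\alpha)$. By Lemma~\ref{lem:packing}, part 3), and \eqref{eq:ab}, we have the identity of functions
\[
\Phi(\xi+\eta)\,Z(\omega,\omega')_{i,l}=a_g(\xi)\cdot f_v(\xi+\eta)^{\kappa-2}\cdot(f_v\Phi)(\xi+\eta).
\]
By Lemma~\ref{lem:design}, part 2), the right-hand side has degree at most $6\kappa+N(\kappa-1)-D$. The product in \eqref{eq:A} has degree $\Delta-N(\kappa-1)$. Since $D\ge12\kappa$ for large $n$, the matrix $A^{(i,l)}$ is given by a reduced polynomial of degree at most $\Delta-D/2$.

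We now argue as in \cite{CLP}. In each monomial $\mu(\omega)\nu(\omega')$ of this polynomial, at least one of the two factors has degree at most $\Delta/2-D/4$. Group the terms according to such a factor and the side on which it occurs. Each group is a matrix of rank at most one, so
\[
\rk A^{(i,l)}\le2\,\bigl|\{\mu\text{ reduced}\mid\deg\mu\le\Delta/2-D/4\}\bigr|.
\]

The degree of a uniformly random reduced monomial has mean $\Delta/2$. It is a sum of $N+k^2-|\G|\le k^2$ independent random variables, each with values in $[0,6\kappa p]$. By Hoeffding's inequality, it is at most $\Delta/2-D/4$ with probability at most
\[
\exp\Bigl(-\frac{2(D/4)^2}{k^2(6\kappa p)^2}\Bigr)=\exp\Bigl(-\frac{D^2}{288\,p^2\kappa^2k^2}\Bigr).
\]
There are $|\Omega|$ reduced monomials, and the result follows.
\end{proof}

We can now show that no additive code pair reveals appreciably more, on average, to the spaces $V_\omega$ than to the spaces $W_\omega$.

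\begin{theorem}\label{thm:leakage}
For every prime power $q$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and all $m$. For the subspaces of Definition~\ref{def:spaces}, every nested additive code pair in $\F_q^{n\times m}$ satisfies
\[
\frac1{|\Omega|}\sum_{\omega\in\Omega}\bigl(I(x;V_\omega)-I(x;W_\omega)\bigr)\le q^{-\Lambda(n)}\max_{u\in\F_q^n}H(uC).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:invertible}, Proposition~\ref{prop:rank} applies to the matrix \eqref{eq:A}. It therefore suffices to show that $n\rk(\widetilde A)/|\Omega|\le q^{-\Lambda(n)}$. For large $n$ we have $D\ge k|T|/(27\kappa^3)$. Lemma~\ref{lem:lowrank} and Theorem~\ref{thm:behrend} then give
\[
\frac{n\rk\widetilde A}{|\Omega|}\le n^3\exp\bigl(-c_1|T|^2\bigr)\le n^3\exp\Bigl(-c_2\,n^2\exp\bigl(-4.8\sqrt{\ln n}\bigr)\Bigr),
\]
where $c_1,c_2>0$ depend only on $p$. The last expression is at most $q^{-\Lambda(n)}$ once $n$ is sufficiently large in terms of $q$.
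\end{proof}

Combining this with the scheme of Section~\ref{sec:construction} gives the main result.

\begin{theorem}\label{thm:main}
Let $q$ be a prime power and let $n$ be sufficiently large in terms of $q$. The non-degenerate perfect $q$-access structure $\S_n=(\Gamma_n,\A_n)$ on $\F_q^n$ has the following properties.
\begin{enumerate}
\item It is realized by a coset coding scheme with packet length at most $n^2$ and information ratio at most $n^2\log_2q$.
\item Every nested additive code pair realizing it, and in particular every nested linear code pair, has information ratio at least $q^{\Lambda(n)}$.
\item More generally, let $0\le\tau_0<\tau_1\le1$. If a nested additive code pair satisfies $I(x;V)\ge\tau_1H(x)$ for all $V\in\Gamma_n$ and $I(x;W)\le\tau_0H(x)$ for all $W\in\A_n$, then its information ratio is at least $(\tau_1-\tau_0)q^{\Lambda(n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
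Theorem~\ref{thm:nonlinear} gives 1), and shows that $V_\omega\in\Gamma_n$ and $W_\omega\in\A_n$ for all $\omega$. Under the assumptions of 3), the left-hand side in Theorem~\ref{thm:leakage} is therefore at least $(\tau_1-\tau_0)H(x)$. Dividing by $H(x)$ proves 3). Part 2) is the case $\tau_0=0$, $\tau_1=1$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this bounds the worst case for rank-metric codes from both sides.

\begin{corollary}\label{cor:worst}
For fixed $q$ and all sufficiently large $n$,
\[
q^{\,n^2\exp(-5\sqrt{\ln n})}\le\max_{\S}\sigma_{\rm lin}(\S)\le4n(n+1)\,q^{n^2/4},
\]
where $\S$ ranges over the non-degenerate $q$-access structures on $\F_q^n$. The same bounds hold if $\S$ is also required to be perfect.
\end{corollary}

By \eqref{eq:port}, Theorem~\ref{thm:leakage} can also be stated in terms of rank functions.

\begin{corollary}\label{cor:rank}
Let $\S_{P_0,P}(\M)$ be a non-degenerate generalized port of a representable $q$-polymatroid with rank function $\rho$. Suppose that $n=\dim P$ is sufficiently large in terms of $q$. Then, under any linear identification of $P$ with $\F_q^n$,
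\[
\frac1{|\Omega|}\sum_{\omega\in\Omega}\bigl(\rho(P_0\,|\,W_\omega)-\rho(P_0\,|\,V_\omega)\bigr)\le q^{-\Lambda(n)}\max_{u\in P}\rho(\langle u\rangle).
\]
\end{corollary}

\begin{remark}
Adjoin the row $(\iota(x),0,\dots,0)$ to the matrix $C$ of the non-linear scheme, and let $P_0$ correspond to this row. The entropies of the observations, divided by $m$, form a real-valued entropic $q$-polymatroid in the sense of \cite{Dinesen}, whose port is $\S_n$. For this rank function, the left-hand side in Corollary~\ref{cor:rank} is at least $1/(n^2\log_2q)$, while the right-hand side is at most $q^{-\Lambda(n)}$. The inequality thus fails for entropic $q$-polymatroids by a factor $q^{n^{2-o(1)}}$. In particular, it does not follow from the $q$-polymatroid axioms together with any information inequalities.
\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}

Over a fixed field, nested linear rank-metric codes realize every non-degenerate $q$-access structure, at a worst-case information ratio of $q^{n^{2-o(1)}}$. This is superexponential in the number of packets, in contrast with the order $2^{\Theta(n)}$ for linear secret sharing. For the structures $\S_n$, almost all of this cost is caused by linearity, since a non-linear source encoder reduces the ratio to $O(n^2)$ while the network itself remains linear.

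It remains open whether the linear worst case is $q^{\Theta(n^2)}$. The subpolynomial loss in our exponent comes entirely from the density of the set $T$. It cannot be removed by a better choice of marked positions alone: by the Ruzsa--Szemer\'edi theorem, setting entries to zero isolates only $o(k^2)$ independent products in a product of $k\times k$ matrices \cite{RS,AB}. Bounds that are uniform in $q$ would also be of interest.

A second question is whether non-linear encoders help in the worst case. Our lower bound says nothing about them, and we do not know whether every non-degenerate $q$-access structure has a coset coding scheme with information ratio $q^{O(n^{2-\epsilon})}$ for some fixed $\epsilon>0$.

\end{document}
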